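\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\Large\bf A multilevel primal-dual algorithm and the deterministic
minimax gap for Lipschitz saddle point problems with inexact proximal steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
In this paper, we determine how accurately the proximal subproblems of a
bilinearly coupled saddle point problem have to be solved. We consider the three
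usual approximation criteria, which control the distance (type-0), the objective
value (type-1) and the $\varepsilon$-subdifferential (type-2). For each criterion
and every finite list of precisions, to be used in any order, we find the minimax
primal-dual gap up to absolute constants. The result concerns deterministic
methods with free stepsizes and fixed matrix norms, Lipschitz convex component
functions, and unrestricted dimension. The upper bounds are attained by one
multilevel primal-dual algorithm, and the lower bounds come from one family of
functions. In particular, $N$ steps of type-0 with a small precision $\delta$
give an optimal gap of order $1/N+\delta\ln(1/\delta)$, whereas bounded stepsizes
cannot do better than order $\sqrt\delta$. For a nonincreasing sequence of
precisions, the worst-case rate $O(1/N)$ is attainable if and only if the $k$th
precision is $O(1/(k\ln k))$ for type-0, $O(1/(k\ln\ln k))$ for type-1, and
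$O(1/k)$ for type-2.

\section{Introduction}

Let $X$ and $Y$ be finite-dimensional Euclidean spaces, let
$f:X\to(-\infty,+\infty]$ and $g:Y\to(-\infty,+\infty]$ be proper closed convex
functions, and let $A:X\to Y$ be linear. We study the saddle point problem
\begin{equation}\label{P}
 \min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\ip{Ax}{y}-g(y),
\end{equation}
which covers many models of imaging and sparse recovery. The primal-dual
algorithm of Chambolle and Pock \cite{CP} and the golden ratio algorithm of Chang
and Yang \cite{CY} evaluate one proximal point of $f$ and one of $g$ per
iteration. They reach a gap $O(1/N)$ after $N$ iterations, and this order is
optimal; see \cite{OX,WS}.

Often the proximal points can only be approximated. The error may then be
measured by the distance to the exact point (type-0), by the objective value of
the subproblem (type-1), or by an $\varepsilon$-subgradient inclusion (type-2);
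see \cite{Ro,SV,RC}. Each of these criteria is stronger than the preceding one.
Following the work of Schmidt et al.\ \cite{SRB} on proximal gradient methods,
Rasch and Chambolle \cite[Theorem 3.2]{RC} obtained gap estimates of the orders
\begin{equation}\label{known}
 \frac1N\Big(R+\sum_{k=1}^N\sqrt{\delta_k}\Big)^2
 \qquad\text{and}\qquad
 \frac1N\Big(R^2+\sum_{k=1}^N\delta_k\Big)
\end{equation}
for primal steps of type-1 and type-2, respectively, the dual steps being of
type-2. Here $\delta_k$ is the $k$th precision and $R$ is the scaled initial
distance to a solution. For a constant precision $\delta$, the first estimate is
never smaller than $R\sqrt\delta$. Fang et al.\ \cite{FHC} extended the three
criteria to matrix norms. More recently, Fang, Liu, Qiu and Chen \cite{FLQC}
recalled all three and built a golden ratio method with linesearch on the
strongest one, with summable precisions. Further analyses of particular inexact
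methods can be found in \cite{BTB,LV,PW}, and Machart et al.\ \cite{MAB}
optimized the precisions in the bounds of \cite{SRB}.

These results give sufficient conditions for given algorithms. They do not tell
us whether the type-2 criterion or the summability in \cite{FLQC} is needed, or
whether the square roots in \eqref{known} belong to the problem or to the method.
Motivated by these questions, we ask for the smallest gap that any deterministic
method can guarantee from a given supply of inexact steps.

Let $\delta_1\le\dots\le\delta_N$ be nonnegative precisions, each of which may be
used once, in any order. Put $d_j=\delta_{2^j}$ if $2^j\le N$ and $d_j=+\infty$
otherwise. With $a\wedge b=\min\{a,b\}$ and integers $I,J$, define
\begin{equation}\label{Phi}
\begin{aligned}
 \Phi_0&=R^2\wedge\min_{J\ge0}\Big\{2^{-J}R^2+\sum_{j=0}^{J}d_j\Big\},\\
 \Phi_1&=R^2\wedge\min_{0\le J\le I}
   \Big\{2^{-J}R^2+d_I+\sum_{j=0}^{J-1}\frac{d_j}{I-j}\Big\},\\
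 \Phi_2&=R^2\wedge\min_{J\ge0}\big\{2^{-J}R^2+d_J\big\}.
\end{aligned}
\end{equation}
Our contributions are the following.

\begin{itemize}
\item We prove that the minimax gap for type-$i$ steps lies between $\Phi_i/45$
and $128\Phi_i$, for $i=0,1,2$ and every list of precisions
(Theorem \ref{main}). The methods are deterministic and choose their stepsizes
freely. The problems have arbitrary dimension and, after scaling, satisfy
$\|A\|\le1$, have a saddle point of norm at most $R$, and have an $R$-Lipschitz
function $f(x)+g(y)$. The gap is taken over the ball of radius $R$.

\item We propose a multilevel primal-dual algorithm that attains all three
bounds. It removes the square roots in \eqref{known} even when both subproblems
satisfy only the type-0 criterion. Its estimates for type-1 and type-2 steps need
no Lipschitz assumption (Theorem \ref{rate}).

\item In the same model, we find necessary and sufficient conditions on
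nonincreasing precisions for the $O(1/N)$ rate. They differ for the three
criteria (Corollary \ref{threshold}). If instead the precisions can be chosen
freely at a price proportional to a fixed power of $1/\delta$, the three criteria
have the same optimal total price up to constants (Corollary \ref{price}).
\end{itemize}

Several ingredients come from earlier work. The upper bound for type-2 is
essentially known \cite{MS,RC}. Our basic step is a damped version of Tseng's
step \cite{Ts}, and our certificate is a form of the hybrid proximal
extragradient inequality \cite{SS,MS}. Turning distance estimates into function
value estimates by a geometric sequence of proximal parameters is the idea of
proxBoost, due to Davis et al.\ \cite{DDXZ}. We apply it to a function and its
conjugate simultaneously, and to averages of many steps, so that the number of
steps grows only by a constant factor. Lemma \ref{corr1} follows the analysis of
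the gradient method with inexact oracle in \cite{DGN}. A different, randomized
way to relax proximal accuracy is given in \cite{CJJS}. The lower bounds use the
resisting oracle of Nemirovski and Yudin \cite{NY} and a chain in the spirit of
Woodworth and Srebro \cite{WS}, who treated exact proximal oracles.

Section \ref{sec:pre} gives the definitions and the oracle model. Section
\ref{sec:alg} presents the algorithm and the upper bounds. Section \ref{sec:low}
proves the lower bounds and the main theorem, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $h$ be proper, closed and convex, let $D$ be symmetric positive definite, and
let $\tau>0$. For a center $c$, put
\[
 P_c(z)=h(z)+\frac1{2\tau}\|z-c\|_D^2,\qquad
 \bar z=\Prox^D_{\tau h}(c)=\arg\min P_c .
\]
As usual, $p\in\partial_\varepsilon h(z)$ means that
$h(x)\ge h(z)+\ip{p}{x-z}-\varepsilon$ for all $x$.

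\begin{definition}[\cite{RC,FHC,FLQC}]
A point $z$ is an approximation of $\Prox^D_{\tau h}(c)$ with precision
$\varepsilon\ge0$
\begin{itemize}
\item of \emph{type-0} if $\|z-\bar z\|_D^2\le2\tau\varepsilon$;
\item of \emph{type-1} if $P_c(z)\le P_c(\bar z)+\varepsilon$;
\item of \emph{type-2} if $D(c-z)/\tau\in\partial_\varepsilon h(z)$.
\end{itemize}
We write $z\approx_i^\varepsilon\Prox^D_{\tau h}(c)$ and omit $D$ when it is the
identity.
\end{definition}

The following facts are immediate from the definition and the strong convexity
of $P_c$.

\begin{lemma}\label{facts}
{\rm(i)} Type-2 implies type-1, and type-1 implies type-0, with the same
precision.

{\rm(ii)} For a sum of functions of mutually orthogonal blocks of variables,
type-$i$ approximations in the blocks form a type-$i$ approximation, and the
precisions add.

{\rm(iii)} Let $\tilde h=\omega h(\cdot/r)$ with $\omega,r>0$, and let
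$t=\tau\omega/r^2$. If $z\approx_i^\varepsilon\Prox_{th}(c)$, then
$rz\approx_i^{\omega\varepsilon}\Prox_{\tau\tilde h}(rc)$.
\end{lemma}

Let $S$ and $T$ be the fixed matrices used for $f$ and $g$, scaled so that
$\|T^{-1/2}AS^{-1/2}\|\le1$. The substitutions $x\mapsto S^{1/2}x$ and
$y\mapsto T^{1/2}y$ preserve the three criteria. Hence we assume throughout that
$S$ and $T$ are identities and that $\|A\|\le1$. For
$w=(x,y)\in Z:=X\times Y$, set
\[
 F(w)=f(x)+g(y),\qquad Bw=(A^*y,-Ax).
\]
Then $B^*=-B$ and $\|B\|\le1$. For $w'=(x',y')\in\operatorname{dom}F$, define
\[
 G(w;w')=L(x,y')-L(x',y)=F(w)-F(w')+\ip{Bw'}{w},
\]
and let $\Gap_R(w)$ be the supremum of $G(w;w')$ over such $w'$ with
$\|w'\|\le R$.

\begin{definition}\label{model}
Fix $R>0$, $i\in\{0,1,2\}$ and $0\le\delta_1\le\dots\le\delta_N<\infty$. Let
$\mathcal C_R$ be the class of problems \eqref{P}, in all dimensions, for which
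$\|A\|\le1$, $F$ is $R$-Lipschitz on $Z$, and some saddle point has norm at most
$R$.

A \emph{method} is deterministic. It knows $A$, $R$ and the list, and it learns
about $f$ and $g$ only through calls. In a \emph{call}, it chooses $(x,y)$,
stepsizes $\tau,\sigma>0$ and an unused index $k$. It receives type-$i$
approximations of $\Prox_{\tau f}(x)$ and $\Prox_{\sigma g}(y)$ whose precisions
sum to at most $\delta_k$. Finally it outputs a point $w\in Z$.

The \emph{minimax gap} $\mathcal E_i$ is the infimum, over all methods, of the
supremum of $\Gap_R(w)$ over $\mathcal C_R$ and over all admissible answers.
\end{definition}

A call with $\tau=\sigma$ yields a type-$i$ approximation of a proximal point of
$F$ with precision $\delta_k$. The output $w=0$ shows that
$\mathcal E_i\le R^2$. Note also that $\Phi_2\le\Phi_1\le\Phi_0$.

\section{Algorithm and convergence properties}\label{sec:alg}

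In this section, we state the algorithm and estimate its gap. We then distribute
a given list of precisions among its levels.

\subsection{The multilevel algorithm}

The algorithm works with pairs $(w,p)\in Z\times Z$, in which $p$ plays the role
of a subgradient of $F$ at $w$. The residual of a pair is $M(w,p)=p+Bw$, and
$\|M\|^2\le2$. Put
\begin{equation}\label{par}
 \lambda_j=2^{j-2}\,\frac{j+2}{j+1},\qquad t_j=2^j(j+1)^2\qquad(j\ge0).
\end{equation}
Then $\lambda_0=\frac12$, $t_0=1$, $2\lambda_j\le t_j$ and
$2t_j\le t_{j+1}\le8t_j$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1:} Multilevel inexact primal-dual algorithm
\smallskip\hrule\smallskip

\noindent 1: Choose the type $i$, a depth $H\ge0$, a point $u^0\in Z$ and
precisions $\varepsilon_0,\dots,\varepsilon_H$. If $i=1$, require $H\ge1$ and
choose integers $0=j_0<j_1<j_2<\cdots$.

\smallskip
\noindent 2: The procedure $\mathcal R_j(u)$ of level $j$ returns a pair $(w,p)$
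computed as follows.
\begin{itemize}
\item[2.a:] If $j=0$, set $c=u-Bu$ and compute
\[
 w\approx_i^{\varepsilon_0}\Prox_F(c),\qquad p=c-w .
\]
\item[2.b:] If $j\ge1$, compute
\[
 \xi'=\mathcal R_{j-1}(u),\qquad
 \xi''=\mathcal R_{j-1}\big(u-\tfrac12\lambda_jM\xi'\big),\qquad
 (w,p)=\tfrac12(\xi'+\xi'').
\]
\item[2.c:] If $i=0$ and $j\ge1$, set $t=t_j$ and $v=u-\lambda_jM(w,p)$, compute
\[
 w^+\approx_0^{\varepsilon_j}\Prox_{F/t}(w-Bv/t),\qquad
 z\approx_0^{\varepsilon_j}\Prox_{tF}(v+tp),
\]
and replace $(w,p)$ by $(w^+,\,p+(v-z)/t)$.
\item[2.d:] If $i=1$ and $j=j_k<H$ for some $k$, set $t=t_{j_{k+1}}$,
$n=\lceil t/t_j\rceil$ and $p_0=p$. For $l=0,\dots,n-1$, compute
\[
 v_l=u-\lambda_jM(w,p_l),\quad
 z_l\approx_1^{\varepsilon_j}\Prox_{tF}(v_l+tp_l),\quad
 p_{l+1}=p_l+\frac{v_l-z_l}{t}.
\]
Replace $p$ by $(p_1+\dots+p_n)/n$.
\end{itemize}

\noindent 3: Output the first component of $\mathcal R_H(u^0)$.
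\smallskip\hrule\medskip

Level $j$ is run $2^{H-j}$ times, and the algorithm uses $O(2^H)$ products with
$A$ and $A^*$. Our analysis is based on the convex function
\[
 \Gamma_\lambda(\eta;u)=F(w)+F^*(p)-\ip{u}{M\eta}+\frac\lambda2\|M\eta\|^2,
 \qquad\eta=(w,p),
\]
where $F^*$ is the conjugate of $F$. We say that a pair $\xi$ is
\emph{$(\lambda,E,\rho)$-certified at $u$} if there is a pair $\eta$, called a
witness, such that
\[
 \Gamma_\lambda(\eta;u)\le E\qquad\text{and}\qquad\|\xi-\eta\|^2\le\rho .
\]
For $i\in\{1,2\}$, we also require $\xi$ and $\eta$ to have the same first
component. The algorithm never needs to know a witness. Step 2.b nearly doubles
$\lambda$, while Steps 2.c and 2.d bring the computed pair closer to a witness.

\begin{lemma}\label{gap}
If $\Gamma_\lambda((w,p);u)\le E$, then
$G(w;w')\le E+\|u-w'\|^2/(2\lambda)$ for all $w'\in\operatorname{dom}F$.
\end{lemma}

\begin{proof}
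Let $r=p+Bw$. The inequality $F^*(p)\ge\ip{p}{w'}-F(w')$ and $B^*=-B$ give
$F(w)+F^*(p)\ge G(w;w')+\ip{r}{w'}$. Hence
$G(w;w')\le E+\ip{u-w'}{r}-\frac\lambda2\|r\|^2$, and we maximize over $r$.
\end{proof}

\begin{lemma}\label{base}
The pair computed in Step 2.a is certified at $u$ with parameters
$(\lambda_0,0,4\varepsilon_0)$ if $i=0$,
$(\lambda_0,\varepsilon_0,2\varepsilon_0)$ if $i=1$, and
$(\lambda_0,\varepsilon_0,0)$ if $i=2$.
\end{lemma}

\begin{proof}
First take any pair $(w,p)$, and put $a=w-u$ and $e=w+p-c$. Its residual is
$r=e-a+Ba$. Since $\|a+Ba\|^2\le2\|a\|^2$,
\[
 \ip{a}{r}+\tfrac14\|r\|^2=\tfrac14\|e+a+Ba\|^2-\|a\|^2\le\tfrac12\|e\|^2 .
\]
Using $\ip{w}{r}=\ip{w}{p}$, we obtain
\begin{equation}\label{b1}
 \Gamma_{1/2}((w,p);u)\le F(w)+F^*(p)-\ip{w}{p}+\tfrac12\|w+p-c\|^2 .
\end{equation}

Now let $(w,p)$ be the computed pair, $\bar w=\Prox_F(c)$ and
$\bar p=c-\bar w\in\partial F(\bar w)$. We have
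$\|w-\bar w\|^2=\|p-\bar p\|^2\le2\varepsilon_0$. The right side of \eqref{b1}
vanishes at $(\bar w,\bar p)$, which is the witness for $i=0$. At $(w,\bar p)$,
it equals
\[
 F(w)+\tfrac12\|w-c\|^2-F(\bar w)-\tfrac12\|\bar w-c\|^2,
\]
so $(w,\bar p)$ is a witness for $i=1$. For $i=2$, we have
$p\in\partial_{\varepsilon_0}F(w)$, and $(w,p)$ is its own witness.
\end{proof}

\begin{lemma}\label{merge}
In Step 2.b, suppose that $\xi'$ and $\xi''$ are
$(\lambda_{j-1},E,\rho)$-certified at their respective inputs. Then their
midpoint is $(\lambda_j,E+t_j\rho/8,\rho)$-certified at $u$.
\end{lemma}

\begin{proof}
Put $\lambda=\lambda_{j-1}$ and $\mu=\lambda_j/2$, so that
$\lambda-\mu=2^{j-3}/(j(j+1))>0$. Let $\eta',\eta''$ be the witnesses, with
residuals $r',r''$. The vector $e=M\xi'-r'$ satisfies $\|e\|^2\le2\rho$.
Therefore
\begin{align*}
 \frac\lambda2\big(\|r'\|^2+\|r''\|^2\big)+\mu\ip{r'+e}{r''}
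 &\ge\frac\mu2\|r'+r''\|^2+\frac{\lambda-\mu}2\|r''\|^2+\mu\ip{e}{r''}\\
 &\ge\frac\mu2\|r'+r''\|^2-\frac{\mu^2\rho}{\lambda-\mu}.
\end{align*}
We average $\Gamma_\lambda(\eta';u)\le E$ and
$\Gamma_\lambda(\eta'';u-\mu(r'+e))\le E$, and use this estimate and the
convexity of $F$ and $F^*$. For $\eta=(\eta'+\eta'')/2$, this gives
\[
 \Gamma_{2\mu}(\eta;u)\le E+\frac{\mu^2\rho}{2(\lambda-\mu)}
 =E+2^{j-4}\,\frac{j(j+2)^2}{j+1}\,\rho\le E+\frac{t_j\rho}8 .
\]
The other requirements on a witness are preserved by averaging.
\end{proof}

\begin{lemma}\label{corr0}
Step 2.c turns a $(\lambda_j,E,\rho)$-certified pair at $u$ into a
$(\lambda_j,E+t\rho/2,4\varepsilon_j/t)$-certified pair at $u$.
\end{lemma}

\begin{proof}
Let $\xi=(w,p)$ be the given pair, with witness $\eta$. Write
$\Gamma_{\lambda_j}(\cdot\,;u)=\Psi+q$, where $\Psi(w,p)=F(w)+F^*(p)$. The
function $q$ is a convex quadratic, $\nabla q(\xi)=(Bv,-v)$, and $\nabla q$ has
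Lipschitz constant at most $2\lambda_j\le t$. Let $\eta^+$ minimize
\[
 Q(\zeta)=\Psi(\zeta)+q(\xi)+\ip{\nabla q(\xi)}{\zeta-\xi}
 +\frac t2\|\zeta-\xi\|^2 .
\]
Then
\[
 \Gamma_{\lambda_j}(\eta^+;u)\le Q(\eta^+)\le Q(\eta)
 \le\Gamma_{\lambda_j}(\eta;u)+\frac t2\|\eta-\xi\|^2\le E+\frac{t\rho}2 .
\]
By Moreau's decomposition,
\[
 \eta^+=\Big(\Prox_{F/t}(w-Bv/t),\ p+\frac{v-\Prox_{tF}(v+tp)}t\Big).
\]
Its squared distance from the new computed pair is at most
$2\varepsilon_j/t+2t\varepsilon_j/t^2=4\varepsilon_j/t$.
\end{proof}

\begin{lemma}\label{corr1}
Step 2.d turns a $(\lambda_j,E,\rho)$-certified pair at $u$ into a
$(\lambda_j,E+t_j\rho/2+\varepsilon_j,2\varepsilon_j/t)$-certified pair at $u$.
\end{lemma}

\begin{proof}
Let $(w,\hat p)$ be the witness. Write
$\gamma(\cdot):=\Gamma_{\lambda_j}((w,\cdot);u)=F^*+q$. Here $q$ is a convex
quadratic with curvature $\lambda_j\le t$, and $\nabla q(p_l)=-v_l$. Put
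\[
 \bar z_l=\Prox_{tF}(v_l+tp_l),\qquad
 \bar p_{l+1}=p_l+(v_l-\bar z_l)/t\in\partial F(\bar z_l).
\]
The function $K_l(z)=\ip{z}{p_l}-F(z)-\|z-v_l\|^2/(2t)$ is a constant minus the
objective of this proximal subproblem. Thus
$K_l(\bar z_l)\le K_l(z_l)+\varepsilon_j$. Since
$F^*(\bar p_{l+1})=\ip{\bar z_l}{\bar p_{l+1}}-F(\bar z_l)$, we get
\begin{align*}
 \gamma(\bar p_{l+1})
 &\le F^*(\bar p_{l+1})+q(p_l)-\ip{v_l}{\bar p_{l+1}-p_l}
   +\frac t2\|\bar p_{l+1}-p_l\|^2\\
 &=q(p_l)+K_l(\bar z_l)\le q(p_l)+K_l(z_l)+\varepsilon_j .
\end{align*}
Moreover, $-F(z_l)\le F^*(\hat p)-\ip{z_l}{\hat p}$ and
$q(p_l)\le q(\hat p)-\ip{v_l}{p_l-\hat p}$. It follows that
\begin{align*}
 \gamma(\bar p_{l+1})-\gamma(\hat p)-\varepsilon_j
 &\le\ip{z_l-v_l}{p_l-\hat p}-\frac{\|z_l-v_l\|^2}{2t}\\
 &=\frac t2\big(\|p_l-\hat p\|^2-\|p_{l+1}-\hat p\|^2\big).
\end{align*}
Summing over $l$ and using convexity, we see that
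$\bar p=(\bar p_1+\dots+\bar p_n)/n$ satisfies
$\gamma(\bar p)\le E+\varepsilon_j+t\rho/(2n)$, where $t/n\le t_j$. Finally,
$\|p_{l+1}-\bar p_{l+1}\|^2\le2\varepsilon_j/t$ by Lemma \ref{facts}(i). Hence
$(w,\bar p)$ is a witness.
\end{proof}

We can now estimate the gap of Algorithm 1.

\begin{theorem}\label{rate}
Let $f,g$ be proper, closed and convex, let $\|A\|\le1$, and let $w$ be the
output of Algorithm 1. There is a point $\hat w$ such that
\[
 G(\hat w;w')\le2^{1-H}\|u^0-w'\|^2+E
 \qquad\text{for all }w'\in\operatorname{dom}F,
\]
where:
\begin{itemize}
\item[\rm(i)] for type-2, $\hat w=w$ and $E=\varepsilon_0$;
\item[\rm(ii)] for type-1, $\hat w=w$ and $E=5\sum_{k:\,j_k<H}\varepsilon_{j_k}$;
\item[\rm(iii)] for type-0, $\|\hat w-w\|^2\le4\varepsilon_H/t_H$ and
$E=20\sum_{j<H}\varepsilon_j$.
\end{itemize}
In case {\rm(iii)}, if $F$ is $R$-Lipschitz and $u^0=0$, then
\begin{equation}\label{rate0}
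 \Gap_R(w)\le3\cdot2^{-H}R^2+20\sum_{j=0}^H\varepsilon_j .
\end{equation}
\end{theorem}

\begin{proof}
We follow the parameters $E$ and $\rho$ by induction on the level, starting from
Lemma \ref{base}. They do not depend on the input $u$. We then apply Lemma
\ref{gap} to the final witness, noting that $2\lambda_H\ge2^{H-1}$.

(i) Here $\rho=0$, so Lemma \ref{merge} leaves $E=\varepsilon_0$ unchanged.

(ii) Put $j_{-1}=0$. On entering Step 2.d at level $j_k$, we have
$\rho=2\varepsilon_{j_{k-1}}/t_{j_k}$. By Lemma \ref{corr1}, this step adds
$\varepsilon_{j_{k-1}}+\varepsilon_{j_k}$ to $E$ and changes $\rho$ to
$2\varepsilon_{j_k}/t_{j_{k+1}}$. Since $\sum_{j\le j_{k+1}}t_j\le2t_{j_{k+1}}$,
the applications of Lemma \ref{merge} at the levels $j_k<j\le j_{k+1}$ add at
most $\varepsilon_{j_k}/2$ in total. Including the initial value $\varepsilon_0$,
each $\varepsilon_{j_k}$ receives a coefficient of at most $9/2$.

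(iii) After level $j-1$, we have $\rho=4\varepsilon_{j-1}/t_{j-1}$. By Lemmas
\ref{merge} and \ref{corr0}, level $j$ adds
$\frac58t_j\rho\le20\varepsilon_{j-1}$ to $E$ and changes $\rho$ to
$4\varepsilon_j/t_j$.

If $F$ is $R$-Lipschitz and $\|w'\|\le R$, then $G(\cdot\,;w')$ is
$2R$-Lipschitz. Thus \eqref{rate0} follows from
$2R\|w-\hat w\|\le4R\sqrt{\varepsilon_H/t_H}\le2^{-H}R^2+4\varepsilon_H$.
\end{proof}

\subsection{Allocation of the precisions}

The number of calls at each level is known in advance. We reserve the smallest
entries of the list for the highest level, the next smallest for the level below,
and so on. If the levels $j,\dots,H$ together make at most $2^l\le N$ calls, we
may then take $\varepsilon_j\le d_l$.

\begin{theorem}\label{upper}
In the setting of Definition \ref{model}, we have $\mathcal E_0\le20\Phi_0$,
$\mathcal E_1\le128\Phi_1$ and $\mathcal E_2\le2\Phi_2$.
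\end{theorem}

\begin{proof}
Since $\mathcal E_i\le R^2$, it suffices to bound $\mathcal E_i$ by the stated
multiple of each finite expression in braces in \eqref{Phi}. Take $u^0=0$.

For $i=2$, take $H=J$. There are $2^J$ calls, and Theorem \ref{rate}(i) applies
with $\varepsilon_0=d_J$.

For $i=0$, the bound $R^2$ suffices if $J<2$. Otherwise take $H=J-2$. The levels
$j,\dots,H$ make fewer than $2^{H-j+2}=2^{J-j}$ calls. Hence
$\varepsilon_j\le d_{J-j}$, and \eqref{rate0} gives the claim.

For $i=1$, the bound $R^2$ suffices if $J\le6$. Otherwise put $\Delta=I-J$ and
\[
 H=J-6,\qquad j_1=2+\lfloor\Delta/2\rfloor,\qquad
 j_{k+1}=\lfloor3j_k/2\rfloor\quad(k\ge1).
\]
Then $\frac43j_k\le j_{k+1}\le\frac32j_k$ for $k\ge1$. Since
$t_j\le\frac94\,4^j$, level $0$ makes $2^H(1+t_{j_1})\le37\cdot2^{H+\Delta}$
calls. For $k\ge1$ with $j_k<H$, level $j_k$ makes at most
\[
 2^{H-j_k}\big(\tfrac94\,2^{j_k/2}+1\big)\le3\cdot2^{H-j_k/2}
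\]
calls. The levels $j_k,\dots,H$ therefore make at most
$11\cdot2^{H-j_k/2}\le2^{J-\lceil j_k/2\rceil}$ calls, and all levels together
make at most $2^{H+\Delta+6}=2^I$. Consequently,
\[
 \varepsilon_{j_k}\le d_I\quad(k=0,1),\qquad
 \varepsilon_{j_k}\le d_{J-\lceil j_k/2\rceil}\quad(k\ge2),
\]
whenever $j_k<H$. For $k\ge2$ and $j\le j_k$, we have
$\Delta+\lceil j/2\rceil\le3j_k\le12(j_k-j_{k-1})$. Since $(d_l)$ is
nondecreasing,
\[
 d_{J-\lceil j_k/2\rceil}\le
 12\sum_{j_{k-1}<j\le j_k}\frac{d_{J-\lceil j/2\rceil}}{\Delta+\lceil j/2\rceil}.
\]
Each index $l=J-\lceil j/2\rceil$ arises from at most two values of $j$, and
$\Delta+\lceil j/2\rceil=I-l$. Theorem \ref{rate}(ii) now gives
\[
 \Gap_R(w)\le128\cdot2^{-J}R^2+10d_I+120\sum_{l=0}^{J-1}\frac{d_l}{I-l}.\qedhere
\]
\end{proof}

\section{Lower bounds and minimax rates}\label{sec:low}

In this section, we show that no method in the sense of Definition \ref{model}
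improves on Theorem \ref{upper} by more than a constant factor. We build a chain
of $m$ links. An exact proximal step uncovers at most one link, and a coarse step
uncovers none. Each link also has $s$ decoys, which serve as answers to long
type-1 steps. We then add several chains that are sensitive to different ranges
of stepsizes. Their gaps add up, while the precision needed to answer one call
stays comparable to that for a single chain.

\subsection{A chain function}

Fix integers $m\ge1$ and $s\ge0$. Let $e_{b,l}$, with $1\le b\le m$ and
$0\le l\le s$, be the standard basis of $\R^{m(s+1)}$. In
$\R^{m(s+1)}\times\R^{m(s+1)}$, consider the orthonormal vectors
\[
 a_b^\pm=\frac{(e_{b,0},\pm e_{b,0})}{\sqrt2},\qquad
 a_{b,l}=(0,e_{b,l})\quad(1\le l\le s).
\]
Put $o_0=0$ and $o_b=o_{b-1}+a_b^++a_b^-$. Let $C$ be the convex hull of the
following points, which we call \emph{vertices}:
\[
 o_0,\dots,o_m,\qquad o_{b-1}+a_b^+,\qquad o_{b-1}+\sqrt s\,a_{b,l}
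 \qquad(1\le b\le m,\ 1\le l\le s).
\]
The points of the last kind are the decoys. Define $\ell(x)=1-\ip{\nu}{x}$, where
\[
 \nu=\sum_{b=1}^ma_b^+-\sum_{b=1}^{m-1}a_b^-
 +\sum_{b=1}^m\sum_{l=1}^s\frac{a_{b,l}}{\sqrt s}
\]
and empty sums are zero. Then $\ell=1$ at $o_0,\dots,o_{m-1}$, and $\ell=0$ at
all other vertices. The chain function is
\begin{equation}\label{h}
 h(x)=\min_{q\in C}\big\{\ell(q)+\sqrt{3m}\,\|x-q\|\big\}.
\end{equation}

\begin{lemma}\label{hval}
The function $h$ is convex, nonnegative and $\sqrt{3m}$-Lipschitz. The point
$o_m$ has second component zero, $\|o_m\|^2=2m$ and $h(o_m)=0$. If
$x_1\perp e_{m,0}$, then $h(x_1,0)\ge1$.
\end{lemma}

\begin{proof}
Only the last assertion needs an argument. Since $\|\nu\|^2\le3m$, we have
$h\ge\ell$. Also, $\ell(x_1,0)=1-\ip{e_{m,0}}{x_1}/\sqrt2$.
\end{proof}

Let $W_{b,l}$ be the span of all $e_{b',l'}$ with $b'<b$, together with
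$e_{b,1},\dots,e_{b,l}$. Put $V_{b,l}=W_{b,l}\times W_{b,l}$. In particular,
$V_{1,0}=\{0\}$, and $V_{m+1,0}$ is the whole space.

\begin{lemma}\label{hprox}
Let $1\le b\le m$, $0\le l\le s$, $c\in V_{b,l}$, $t>0$ and
$\bar x=\Prox_{th}(c)$. Then:
\begin{itemize}
\item[\rm(i)] $\bar x\in V_{b+1,0}$;
\item[\rm(ii)] $V_{b,l}$ contains a type-2 approximation of $\bar x$ with
precision $1$;
\item[\rm(iii)] $V_{b,l}$ contains a type-1 approximation with precision $t$ and
a type-0 approximation with precision $1/t$;
\item[\rm(iv)] if $l<s$, then $V_{b,l+1}$ contains a type-1 approximation with
precision $s/t$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $P_c(x)=h(x)+\|x-c\|^2/(2t)$.

(i) Let $\Pi'$ be the orthogonal projection onto
$V_{b,s}+\R a_b^+\subset V_{b+1,0}$. It either fixes a vertex or maps it to the
vertex $o_{b-1}+a_b^+$, at which $\ell=0$. By \eqref{h}, $h(\Pi'x)\le h(x)$ for
all $x$. Since $\Pi'c=c$, we get $P_c(\Pi'\bar x)\le P_c(\bar x)$, and so
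$\Pi'\bar x=\bar x$.

For the remaining parts, let $\Pi$ be the orthogonal projection onto $V_{b,l}$,
and write $x^\perp=x-\Pi x$. Call a vertex \emph{new} if it is not in $V_{b,l}$.
The projection $\Pi$ maps every new vertex to $o_{b-1}$, so $\Pi C\subset C$.

(ii) Since $0\le\ell\le1$ on $C$, we have $h(\Pi x)\le h(x)+1$ for all $x$. Let
$z$ minimize $P_c$ on $V_{b,l}$. The vector $(c-z)/t$ lies in $V_{b,l}$ and is a
subgradient at $z$ of the restriction of $h$ to $V_{b,l}$. Hence
\[
 h(x)\ge h(\Pi x)-1\ge h(z)+\ip{(c-z)/t}{x-z}-1\qquad\text{for all }x .
\]

(iii) and (iv). Let $q$ attain the minimum in \eqref{h} for $x=\bar x$. Write $q$
as a convex combination of vertices, and let $\theta\in[0,1]$ be the total weight
of the new ones. The vector $a_b^++\sum_{l'>l}a_{b,l'}/\sqrt s$ is orthogonal to
$V_{b,l}$, has norm at most $\sqrt2$, and has inner product $1$ with every new
vertex. Thus $\theta\le\sqrt2\|q^\perp\|$. Moreover,
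$\ell(\Pi q)\le\ell(q)+\theta$.

Put $\alpha=\min\{1,\|\bar x^\perp\|/\|q^\perp\|\}$, with $\alpha=1$ if
$q^\perp=0$. The point $q_\alpha=q-\alpha q^\perp$ lies in $C$, and
\[
 \ell(q_\alpha)\le\ell(q)+\alpha\theta\le\ell(q)+\sqrt2\|\bar x^\perp\| .
\]
Since $(1-\alpha)\|q^\perp\|\le\|q^\perp-\bar x^\perp\|$, we also have
$\|\Pi\bar x-q_\alpha\|\le\|\bar x-q\|$. Therefore
$h(\Pi\bar x)\le h(\bar x)+\sqrt2\|\bar x^\perp\|$, and
\[
 P_c(\Pi\bar x)-P_c(\bar x)\le\sqrt2\|\bar x^\perp\|
 -\frac{\|\bar x^\perp\|^2}{2t}\le t .
\]
This proves the first part of (iii).

Next let $a=a_b^+$ or, if $l<s$, let $a=\sqrt s\,a_{b,l+1}$. In the
representation of $q$, replace every new vertex by $o_{b-1}+a$. This gives
$\Pi q+\theta a\in C$ and $\ell(\Pi q+\theta a)\le\ell(q)$. Hence
$h(\Pi\bar x+\theta a)\le h(\bar x)$, and
\[
 0\le P_c(\Pi\bar x+\theta a)-P_c(\bar x)
 \le\frac{\|a\|^2-\|\bar x^\perp\|^2}{2t}.
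\]
The first choice of $a$ yields $\|\bar x^\perp\|\le1$, so $\Pi\bar x$ is a type-0
approximation with precision $1/t$. The second choice yields (iv).
\end{proof}

\subsection{A resisting oracle}

Consider finitely many \emph{blocks} $j$. Each has a chain function $h_j$ with
parameters $(m_j,s_j)$, a weight $\omega_j>0$, a scale $\kappa_j\ge1$, and a state
$(b,l)$ that starts at $(1,0)$. At a call with primal stepsize $\tau$, each block
gives one of the following replies.
\begin{itemize}
\item \emph{Exact.} The state becomes $(b+1,0)$. The cost is $0$.
\item \emph{Stay.} The state is unchanged. The cost is $\omega_j$ if
$i\in\{1,2\}$, and $\omega_j\min\{\tau/\kappa_j,\kappa_j/\tau\}$ if $i=0$.
\item \emph{Decoy} (only if $i=1$ and $s_j\ge1$). The state becomes $(b,l+1)$ if
$l+1<s_j$, and $(b+1,0)$ if $l+1=s_j$. The cost is
$\omega_j\min\{1,\tau/\kappa_j,s_j\kappa_j/\tau\}$.
\end{itemize}

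\begin{lemma}\label{resist}
Assume that $5\sum_jm_j\kappa_j\omega_j\le R^2$. Suppose there is a rule for
choosing the replies such that, for every sequence of calls, the total cost of
each call is at most its precision, and the state of every block $j$ always
satisfies $b\le m_j$. Then $\mathcal E_i\ge\sum_j\omega_j$.
\end{lemma}

\begin{proof}
Fix a method. Let $n=2N+1+\sum_jm_j(s_j+1)$, and take
\[
 X=\R^n\times\R^n,\qquad Y=\R^n,\qquad A(x_1,x_2)=x_2,\qquad g=0 .
\]
We shall choose matrices $U_j\in\R^{n\times m_j(s_j+1)}$ whose columns, taken all
together, are orthonormal. They and their transposes act on pairs componentwise.
With $r_j=\sqrt{\omega_j\kappa_j}$, define
\[
 f(x)=\sum_j\omega_jh_j\big(U_j^{\top}x/r_j\big),\qquad
 x^*=\sum_jr_jU_jo_{m_j}.
\]
By Lemma \ref{hval}, $f\ge0=f(x^*)$ and $Ax^*=0$, so $(x^*,0)$ is a saddle point.
The function $f$ is $\Lambda$-Lipschitz with
$\Lambda^2=3\sum_jm_j\omega_j/\kappa_j$, and
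$\|x^*\|^2=2\sum_jm_j\kappa_j\omega_j$. Thus
\begin{equation}\label{size}
 \|x^*\|^2+\Lambda^2\le R^2,
\end{equation}
and the problem belongs to $\mathcal C_R$ for every choice of the $U_j$.

We choose the columns while the method runs. When block $j$ is in state $(b,l)$,
exactly those columns of $U_j$ that correspond to $W_{b,l}$ have been fixed. Every
column is chosen orthogonal to the earlier columns and to both components of all
primal centers submitted so far, including the current one. For a submitted center
$x$, it follows that $c_j=U_j^{\top}x/r_j$ is determined by the columns already
fixed and lies in $V_{b,l}$.

Apply Lemma \ref{hprox} to $c_j$ with $t=\tau/\kappa_j$, together with Lemma
\ref{facts}(i). For each of the three replies, it provides a type-$i$
approximation $z_j$ that lies in the subspace of the new state and whose
precision is the cost divided by $\omega_j$. Fix the columns required by the new
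states, and return
\[
 x+\sum_jr_jU_j(z_j-c_j)
\]
together with the exact proximal point of $g$. This vector involves only fixed
columns. By Lemma \ref{facts}(ii) and (iii), it is an admissible answer for the
final function $f$.

Let $w=((x_1,x_2),y)$ be the output. Choose the remaining columns by the same
rule and, in addition, orthogonal to $x_1$. This is possible by the choice of $n$.
Since $b\le m_j$ in every block, the remaining columns include $U_je_{m_j,0}$.
Hence $f(x_1,0)\ge\sum_j\omega_j$ by Lemma \ref{hval}. Let
$y'=\Lambda x_2/\|x_2\|$, or $y'=0$ if $x_2=0$. By \eqref{size},
\[
 \Gap_R(w)\ge G(w;(x^*,y'))=f(x_1,x_2)+\Lambda\|x_2\|
 \ge f(x_1,0)\ge\sum_j\omega_j .\qedhere
\]
\end{proof}

\subsection{The minimax gap}

We now prove the main result.

\begin{theorem}\label{main}
In the setting of Definition \ref{model}, for every $R>0$, every list
$0\le\delta_1\le\dots\le\delta_N$ and every $i\in\{0,1,2\}$,
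\[
 \frac1{45}\,\Phi_i\le\mathcal E_i\le128\,\Phi_i ,
\]
where $\Phi_i$ is given by \eqref{Phi}.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound, put
$\omega=\Phi_i/3\in(0,R^2/3]$. Let $J$ be the least integer with
$2^{-J}R^2\le\omega$. Then $J\ge2$ and $2^{J-1}\omega<R^2$. In each case below, we
choose blocks such that
\[
 \sum_j\omega_j=\frac\omega{15}=\frac{\Phi_i}{45}
 \qquad\text{and}\qquad m_j\kappa_j\le3\cdot2^{J-1},
\]
and we discard blocks of weight zero. The first assumption of Lemma \ref{resist}
then holds, and it remains to give a rule for the replies. We denote the
precision of the current call by $\delta$. For every $l\ge0$, at most $2^l-1$
calls have $\delta<d_l$; this is also true when $d_l=+\infty$.

\emph{Case 1: $d_J>\omega$.} This always holds if $i=2$. Use one block with
$m=2^J$, $s=0$, $\kappa=1$ and weight $\omega/15$. It replies exactly if
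$\delta<d_J$ and stays otherwise. Then $b\le2^J$, and the cost is at most $\delta$.

\emph{Case 2: $i=0$.} By \eqref{Phi}, $\sum_{j=0}^Jd_j\ge\omega$. Choose weights
$0\le\omega_j\le d_j/15$ with sum $\omega/15$, and put
\[
 m_j=2^j,\qquad s_j=0,\qquad\kappa_j=2^{J-j}\qquad(0\le j\le J).
\]
Block $j$ replies exactly if $\delta<d_j$ and stays otherwise, so its state
satisfies $b\le2^j$. Every block that stays has $\omega_j\le\delta/15$. The total
cost is therefore at most
\[
 \frac\delta{15}\sum_{j=0}^J\min\Big\{\frac\tau{\kappa_j},\frac{\kappa_j}\tau\Big\}
 \le\frac{4\delta}{15}.
\]

\emph{Case 3: $i=1$ and $d_J\le\omega$.} Let $I\ge J$ be the largest index with
$d_I\le\omega$. Fewer than $2^{I+1}$ calls have $\delta\le\omega$, and \eqref{Phi}
gives $\sum_{l=0}^{J-1}d_l/(I-l)\ge\omega$. Put $K=I-J+1$ and $l_j=I-2^jK$, for
those $j\ge0$ with $l_j\ge0$. There are at most $2^jK$ indices $l$ with
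$2^jK\le I-l<2^{j+1}K$, and each contributes at most $d_{l_j}/(2^jK)$ to the sum.
Hence $\sum_jd_{l_j}\ge\omega$. Choose weights $0\le\omega_j\le d_{l_j}/15$ with
sum $\omega/15$, and put
\[
 m_j=3\cdot2^{l_j},\qquad s_j=2^{2^jK},\qquad\kappa_j=2^{(2^j-1)K}.
\]
Then $m_j\kappa_j=3\cdot2^{J-1}$ and $\kappa_{j+1}=s_j\kappa_j\ge2\kappa_j$.

If $\delta>\omega$, all blocks stay, at total cost $\omega/15$. If
$\delta\le\omega$, block $j$ replies exactly when $\delta<d_{l_j}$ and gives a
decoy otherwise. The total cost is then at most
\[
 \frac\delta{15}\sum_j\min\Big\{1,\frac\tau{\kappa_j},\frac{\kappa_{j+1}}\tau\Big\}
 \le\frac{5\delta}{15}.
\]
Indeed, the terms with $\kappa_j>\tau$ sum to at most $2$, so do those with
$\kappa_{j+1}\le\tau$, and at most one term remains. Finally, the state of block
$j$ always satisfies
\[
 b\le1+(2^{l_j}-1)+\frac{2^{I+1}}{s_j}=3\cdot2^{l_j}=m_j .
\]
Lemma \ref{resist} completes the proof.
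\end{proof}

The following corollaries concern the class and the methods of Definition
\ref{model}. We write $\asymp$ for equality up to absolute constant factors.

\begin{corollary}\label{uniform}
If $\delta_1=\dots=\delta_N=\delta\in(0,R^2]$, then
\begin{gather*}
 \mathcal E_0\asymp\frac{R^2}N+\delta\ln\frac{2R^2}\delta,\qquad
 \mathcal E_2\asymp\frac{R^2}N+\delta,\\
 \mathcal E_1\asymp\frac{R^2}N
 +\delta\ln\Big(2+\frac{\ln N}{\ln(2+N\delta/R^2)}\Big).
\end{gather*}
\end{corollary}

\begin{proof}
By homogeneity of \eqref{Phi}, take $R=1$. Put $n=\lfloor\log_2N\rfloor$. The
truncation at $R^2$ changes $\Phi_i$ by a factor of at most $2$, and the formula
for $i=2$ is clear.

For $i=0$, we minimize $2^{-J}+(J+1)\delta$ over $0\le J\le n$. The choice
$J=\min\{n,\lceil\log_2(1/\delta)\rceil\}$ gives the upper estimate. For the lower
estimate, note that $2^{-J}\ge1/N$, and that either $2^{-J}\ge\sqrt\delta$ or
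$J\ge\frac12\log_2(1/\delta)$.

For $i=1$, the best choice of $I$ is $n$. With $\Delta=n-J$, we obtain
\[
 \Phi_1\asymp\min_{0\le\Delta\le n}
 \Big\{\frac{2^\Delta}N+\delta+\delta\ln\frac{n+1}{\Delta+1}\Big\}.
\]
Let $\Delta_0=\log_2(2+N\delta)\ge1$. We claim that this minimum has the order of
$1/N+\delta+\delta\max\{0,\ln((n+1)/\Delta_0)\}$, which is equivalent to the
stated formula. The upper estimate follows by taking
$\Delta=\min\{n,\lfloor\Delta_0\rfloor\}$. The lower estimate follows from
$\delta\ln((\Delta+1)/\Delta_0)\le\delta\,2^{\Delta+1-\Delta_0}\le2^{\Delta+1}/N$.
\end{proof}

\begin{corollary}\label{threshold}
Fix $R$ and a positive nonincreasing sequence $(\beta_k)$, and suppose that the
$k$th call must have precision $\beta_k$. The minimax gap after $N$ calls is
$O(1/N)$ if and only if
\[
 \beta_k=\begin{cases}
 O\big(1/(k\ln k)\big)&\text{for type-0},\\
 O\big(1/(k\ln\ln k)\big)&\text{for type-1},\\
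 O(1/k)&\text{for type-2}.
 \end{cases}
\]
\end{corollary}

\begin{proof}
This gap is at least the minimax gap for $N$ copies of $\beta_N$. By using only
the last $\lceil N/2\rceil$ calls, we see that it is at most the minimax gap for
$\lceil N/2\rceil$ copies of $\beta_{\lceil N/2\rceil}$. Both the rate and each of
the three conditions imply $\beta_N=O(1/N)$. In that range, the logarithmic factor
for type-1 in Corollary \ref{uniform} has the order of $\ln\ln N$. For type-0, the
relation $\beta_N\ln(2R^2/\beta_N)=O(1/N)$ is equivalent to
$\beta_N=O(1/(N\ln N))$.
\end{proof}

Thus summability is not necessary for the worst-case rate $O(1/N)$ under any of
the three criteria. For type-0 and type-1, it is not sufficient either. To see
this, take $\beta_k=1/(l^2N_l)$ for $N_{l-1}<k\le N_l$, where $N_0=0$ and the
integers $N_l$ increase and satisfy $\ln\ln N_l\ge l^3$.

\begin{corollary}\label{price}
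Let $\alpha>0$ and $0<\varepsilon\le R^2/100$, and suppose that a call with
precision $\delta$ has the price $(R^2/\delta)^\alpha$. For each type $i$, the
infimum of the total prices of lists with $\mathcal E_i\le\varepsilon$ has the
order of $(R^2/\varepsilon)^{1+\alpha}$, with constants depending only on $\alpha$.
\end{corollary}

\begin{proof}
If $\mathcal E_i\le\varepsilon$, then $\Phi_2\le45\varepsilon<R^2$. Hence at least
$R^2/(45\varepsilon)$ entries are at most $45\varepsilon$, which gives the lower
bound. Conversely, let $N$ be the least power of two with
$N\ge256R^2/\varepsilon$, and put
$\delta_k=c\,\varepsilon(k/N)^{1/(2\alpha)}$. The finite $d_j$ form a geometric
progression. Thus $128\Phi_0\le\varepsilon$ for a small $c>0$ depending only on
$\alpha$. The total price is at most $2N(R^2/(c\varepsilon))^\alpha$.
\end{proof}

\begin{remark}
Long steps, such as those in Steps 2.c and 2.d, cannot be avoided. Suppose that
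all precisions equal $\delta$ and all primal stepsizes are at most $\bar\tau$.
Take $X=Y=\R$, $A=0$, $g=0$ and $f_\pm(x)=\Lambda|x\mp R|$, where
$\Lambda=\min\{R,\sqrt{2\delta/\bar\tau}\}$. Returning the center is an admissible
type-1 answer, and hence an admissible type-0 answer, for both signs. For one of
the signs, the gap is therefore at least $\Lambda R$. For fixed $\bar\tau$ and
small $\delta$, this has the order of $R\sqrt\delta$, as in \eqref{known}.
\end{remark}

\section{Conclusions}\label{sec:con}

We have determined, up to absolute constants, the deterministic minimax gap of the
Lipschitz saddle point problem \eqref{P} for every finite list of precisions and
each of the three approximation criteria. One multilevel algorithm attains all
three bounds. With equal precisions, the type-0 criterion loses a logarithmic
factor against type-2, and the type-1 criterion loses at most an iterated
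logarithm. Both losses disappear when the few calls at high levels are made
somewhat more accurate.

Our model does not charge for the stepsize of a call, although an inner solver may
work harder on longer steps. The algorithm needs a bound on $\|A\|$ and has not
been tested numerically. It would be interesting to combine it with a linesearch
as in \cite{FLQC}, and to extend the lower bounds to randomized methods.

\end{document}
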